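# Tight bounds for bagged maximum ℓ₁-margin classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian features and a sparse ground truth, the maximum $\ell_1$-margin classifier has error of order about $n^{-1/3}$ on clean labels and $1/\sqrt{\log(d/n)}$ on noisy labels. We show that Breiman's bagging improves both rates by a power of $n$. Our upper and lower bounds match up to an arbitrarily small change in one exponent. Without noise, the error falls to $(s\log d/n)^{2/3}$. With noise, the bagged vote still fits every training label and reaches $\sqrt{s\log d/n}$, the minimax rate for logistic labels. For fixed sparsity, it does so above a sharp threshold at $d=n^{2e}$, where $e$ is Euler's number. The main tool is a Gaussian comparison for the solution of the margin program, which determines all of its coordinates at once.

## 1 Introduction

Sparse linear classifiers are often trained by boosting or coordinate descent. On separable data and with small steps, these methods approach the maximum $\ell_1$-margin [Tel13]. Stojanovic, Donhauser and Yang [SDY22] determined the error of the resulting classifier for Gaussian features, and found it to be slow with or without noise. They attribute this to overfitting on the points that lie near the boundary or are mislabeled.

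This explanation suggests that resampling should help little, since a bootstrap sample retains about 63% of those points. A detail of their proof suggests otherwise. The error is carried by irrelevant features, and in their auxiliary problem these features correspond to the extreme entries of a Gaussian vector. Extreme entries are sensitive to perturbation. We therefore ask whether the classifier repeats its mistakes when trained on largely the same points.

**Problem 1: bagging without noise.** If the mistakes are not repeated, averaging should remove them.

> *(Q1): Does bagging change the exponent in the noiseless rate $n^{-1/3}$?*

Theorem 1 shows that it does, even if each bag keeps 99% of the data. The exponent increases with $\log d/\log n$ until it reaches $2/3$.

**Problem 2: bagging an interpolator of noise.** With enough bootstrap samples, each training point lies in a majority of them, so the bagged vote memorizes every corrupted label.

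> *(Q2): Can this interpolating vote be statistically optimal, although each voter converges only logarithmically?*

Theorem 2 shows that it can, and determines how large $d$ must be. No knowledge of the sparsity or the noise level is needed.

## 2 Setting

We use the model of [SDY22]. The pairs $(x_i,y_i)$, $i\le n$, are i.i.d. with $x_i\sim N(0,I_d)$ and $y_i\in\{\pm1\}$. The ground truth $w^*$ is a unit vector with support $S$ of size $s$. Put $a_i=y_i\langle x_i,w^*\rangle$.

**Assumption 1 (Labels).** In the *noiseless* case, $y_i=\operatorname{sgn}\langle x_i,w^*\rangle$. In the *noisy* case, the law of $y_i$ given $x_i$ is a fixed function of $\langle x_i,w^*\rangle$, with $\mathbb Ea_i>0$ and $\mathbb P(a_i<0)>0$.

The noisy case includes logistic labels, probit labels, and random flips at a rate in $(0,1/2)$. Define

$$m=\big(n^2\|w^*\|_1^2\log d\big)^{1/3}\quad\text{(noiseless)},\qquad m=n\quad\text{(noisy)}.$$

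This will be the order of the number of support vectors. All limits are as $n\to\infty$, and $d$, $w^*$ may depend on $n$.

**Assumption 2 (Dimensions).** We have $d\ge n^{1+c_0}$ for a fixed $c_0>0$, and $s\log^3d=o(m)$.

For $A\subset[n]$, let

$$\hat w(A)=\arg\min_w\|w\|_1\quad\text{s.t.}\quad y_i\langle x_i,w\rangle\ge1\ \text{ for all } i\in A.$$

**Assumption 3 (Bags).** The sets $A_1,\dots,A_B\subset[n]$ are independent of the data, and $B\le d$. For a fixed $q\in(0,1)$, with probability tending to one and uniformly in $b\ne b'$,

$$|A_b|=(q+o(1))n,\qquad |A_b\cap A_{b'}|=(q^2+o(1))n.$$

By standard concentration, this holds for independent uniform subsets of size $\lfloor qn\rfloor$. It also holds for bootstrap samples with $q=1-1/e$, where repeated points do not affect $\hat w$.

With $w_b=\hat w(A_b)$ and $\bar w=B^{-1}\sum_bw_b$, we study

$$f_{\rm avg}(x)=\operatorname{sgn}\langle\bar w,x\rangle,\qquad f_{\rm vote}(x)=\operatorname{sgn}\sum_b\operatorname{sgn}\langle w_b,x\rangle,$$

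with ties broken arbitrarily. The prediction error is $R(f)=\mathbb P_x(f(x)\ne\operatorname{sgn}\langle w^*,x\rangle)$.

For the lower bounds, call $w^*$ *uneven* if, for a fixed $c_1>0$,

$$\min_{j\in S}|w_j^*|\ge c_1/\sqrt s\qquad\text{and}\qquad\|w^*\|_1^2\le(1-c_1)s.$$

An example is $(3/5,4/5,0,\dots,0)$. Constants hidden in $\lesssim$ and $\asymp$ may depend on $q,c_0,c_1$ and the noise law.

## 3 Main Results

Assumptions 1–3 are in force throughout. Both theorems involve the exponent

$$\gamma=\frac{1-q}{1+q},\qquad\text{which equals }\frac1{2e-1}\text{ for the bootstrap.}$$

### 3.1 Main result for noiseless observations

**Theorem 1 (Noiseless bagging).** *Fix $\varepsilon>0$. In the noiseless case, with probability tending to one, both $f=f_{\rm avg}$ and $f=f_{\rm vote}$ satisfy*

$$R(f)\lesssim\left(\frac{\|w^*\|_1^2\log d}{n}\right)^{1/3}\left[\sqrt{\frac{s\log d}{m}}+\frac1{\sqrt{B\log d}}+\Big(\frac md\Big)^{\gamma/2-\varepsilon}\right].$$

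*If $w^*$ is uneven, the reverse inequality holds with $\gamma/2+\varepsilon$ in place of $\gamma/2-\varepsilon$.*

**A faster exponent.** For $B=1$ this is the rate of [SDY22]. The error then decreases like $B^{-1/2}$, as it would if the bags were independent data sets, until another term takes over. If $B\ge m$ and $d\ge m^D$ for a fixed $D>2/(1-q)$, then

$$R(f)\lesssim(s\log d/n)^{2/3}.$$

For a fixed uneven $w^*$, $d=n^D$ with $D>1$, and $B\ge m$, the theorem gives

$$R(f)=n^{-\frac13-\min\{\frac13,\ \frac\gamma2(D-\frac23)\}+o(1)}.$$

### 3.2 Main result for noisy observations

**Theorem 2 (Noisy bagging).** *Fix $\varepsilon>0$. In the noisy case, with probability tending to one, both $f=f_{\rm avg}$ and $f=f_{\rm vote}$ satisfy*

$$R(f)\lesssim\sqrt{\frac{s\log d}{n}}+\frac1{\sqrt{B\log d}}+\Big(\frac nd\Big)^{\gamma/2-\varepsilon}.$$

*If $w^*$ is uneven, the reverse inequality holds with $\gamma/2+\varepsilon$ in place of $\gamma/2-\varepsilon$.*

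**Comparison with optimal rates.** For logistic or probit labels and $s\ge2$, the first term is the minimax rate. This is the usual Fano bound, since the divergence between two sample laws is $O(n\|w-w'\|_2^2)$. Bootstrap bagging with $B=n$ attains it whenever $d\ge n^D$ for a fixed $D>2e$.

The exponent $2e$ is sharp. For a fixed uneven $w^*$, $d=n^D$ and $B\ge n$,

$$R(f)=n^{-\frac12\min\{1,\ \frac{D-1}{2e-1}\}+o(1)}.$$

**Interpolation.** These gains do not require giving up the fit to the training data.

**Proposition 1.** *The following hold with probability tending to one.*

1. *For $B\ge30\log n$ bootstrap samples, $f_{\rm vote}(x_i)=y_i$ for all $i$.*
2. *In the noiseless case, for bootstrap samples or uniform subsets with $B/\log n\to\infty$, the margin $\min_iy_i\langle x_i,\bar w\rangle/\|\bar w\|_1$ is at least $q-o(1)$ times the maximum $\ell_1$-margin.*

### 3.3 Discussion of the assumptions

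The sparsity condition covers the ranges treated in [SDY22]. The condition $d\ge n^{1+c_0}$ is stronger than theirs, and ensures that $\log(d/m)\asymp\log d$.

Gaussianity is essential to our proof. Some restriction on the features is to be expected, since minimum-$\ell_1$-norm regression can fail for sub-Gaussian inputs [BS26].

Unevenness ensures that $\ell_1$ shrinkage rotates the classifier within $S$, which produces the first term of each bound. For $s=1$, for example, there is no such rotation.

### 3.4 Comparison with existing proof techniques

Hoeffding's variance bound for $U$-statistics guarantees that averaging over all subsamples multiplies the variance by at most $q$. This cannot change a rate.

The convex Gaussian min-max theorem (CGMT), used in [SDY22], compares optimal values and thereby controls norms and empirical distributions of solutions. Here we must locate the irrelevant coordinates shared by two solutions. These form a polynomially small fraction of either support, so we use a comparison that controls individual coordinates.

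## 4 Proof overview

We first describe a single classifier and then compare bags.

**Notation.** Write $L=\log d$ and $P=I_d-w^*w^{*\top}$. Between numbers, $\sim$ means that the ratio tends to one. Let $Z$ have rows $y_ix_i^\top$. Then

$$Z=aw^{*\top}+G,$$

where $G$ has i.i.d. $N(0,P)$ rows and is independent of $a$. Each $|a_i|$ is half-normal, so $a_i$ has a density bounded by one.

### 4.1 Preliminary step 1: a Gaussian comparison for the solution

Let $w=\hat w([n])$ and let $\lambda$ be the dual solution. With $r=Zw$ and $v=Z^\top\lambda$, optimality means

$$\lambda\ge0,\qquad r\ge\mathbf 1,\qquad\lambda_i(r_i-1)=0,\qquad v\in\partial\|w\|_1.$$

In particular, $\|\lambda\|_1=\|w\|_1$. Since $Z$ has a density, the program is almost surely nondegenerate. That is, the solution is unique, the supports $I$ of $\lambda$ and $J$ of $w$ have a common size $k$, the block $Z_{IJ}$ is invertible, $r_i>1$ off $I$, and $|v_j|<1$ off $J$. Define

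$$\nu=\langle w,w^*\rangle,\quad\kappa=\langle v,w^*\rangle,\quad\eta=\|Pw\|_2,\quad u=\frac{Pw}\eta,\quad t=\frac1{\|\lambda\|_2},\quad\hat\lambda=t\lambda.$$

The vectors $Gu$ and $G^\top\hat\lambda$ are far from standard Gaussian, because $u$ and $\hat\lambda$ depend on $G$. We correct each in one direction. Let $\alpha,\beta>0$ solve

$$\beta-\alpha=\hat\lambda^\top Gu,\qquad\alpha\beta=k,$$

and set

$$g=Gu-\beta\hat\lambda,\qquad h=G^\top\hat\lambda+\alpha u,\qquad W=(I_n-\hat\lambda\hat\lambda^\top)G(I_d-uu^\top).$$

**Proposition 2.** *There is a universal constant $C$ such that, for large $n$, there is an event $\mathcal E$ of probability at least $1-d^{-10}$ on which $\eta>0$, with the following properties for almost every $a$.*

*(a) For every Borel set $\mathcal B\subset\mathbb R^{n+d}$, with $\mathbf N$ standard Gaussian in $\mathbb R^{n+d}$,*

$$\mathbb P\big(\mathcal E,\ (g,h)\in\mathcal B\mid a\big)\le d^C\,\mathbb P\big(\operatorname{dist}(\mathbf N,\mathcal B)\le d^{-2}\big).$$

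*(b) For every vector $\lambda^\circ$ depending only on $a$,*

$$\mathbb P\big(\mathcal E,\ \|W^\top\lambda^\circ\|_\infty>C\sqrt L\,\|\lambda^\circ-\hat\lambda\|_2\mid a\big)\le d^{-10}.$$

The proof is in Appendix D.

### 4.2 Preliminary step 2: describing every coordinate

Put $\rho=\eta\beta$ and $\tau=\eta/\alpha=\rho/k$. The definitions give $r=\nu a+\eta g+\rho\hat\lambda$ and $tPv=h-\alpha u$. The optimality conditions therefore yield the exact identities

$$\rho\hat\lambda=(\mathbf 1-\nu a-\eta g)_+,\qquad Pw=\tau(h-tPv).\tag{1}$$

Consequently,

$$w_j=\tau\operatorname{sgn}(h_j)(|h_j|-t)_+\quad(j\notin S),\qquad\|(Pw)_S\|_2\le\tau\sqrt s\,(\|h\|_\infty+t).\tag{2}$$

Let $\psi(z)=\mathbb E\,a_1(1-za_1)_+$. In the noisy case, $\psi(0)>0$ and $\psi'(z)=-\mathbb E\,a_1^2\mathbf 1\{za_1<1\}\le-c<0$ for all $z$. Thus $\psi$ has a unique zero $\bar\nu>0$. Define

$$\nu_n=\left(\frac{n}{12\sqrt{2\pi}\,\|w^*\|_1^2\log(d/m)}\right)^{1/3}\quad\text{(noiseless)},\qquad\nu_n=\bar\nu\quad\text{(noisy)}.$$

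**Proposition 3.** *Let $\nu^\circ\sim\nu_n$ be deterministic. Let $\lambda^\circ$ be the unit vector proportional to $(\mathbf 1-\nu^\circ a)_+$ (any fixed unit vector if this vanishes), and put $\zeta=G^\top\lambda^\circ$. With probability at least $1-d^{-5}$,*

$$\nu\sim\nu_n\asymp\frac nm,\qquad\tau\asymp\frac1{\sqrt m},\qquad t^2\sim2\log\frac dm,\qquad\eta^2\sim\|w_{S^c}\|_2^2\asymp\frac1L,$$

$$\|h\|_\infty\lesssim\sqrt L,\qquad\|h-\zeta\|_\infty=o(\sqrt L).$$

*All the asymptotic relations are uniform on this event.*

The proof is in Appendix C.

### 4.3 Proof sketch for the ensemble

By (2) and Proposition 3, an irrelevant feature is selected essentially when its score $\zeta_j$ exceeds $\sqrt{2\log(d/m)}$ in modulus. Given $a$, the scores are exactly Gaussian, and the scores from two bags have correlation about $q$.

A feature therefore passes both thresholds with probability $(m/d)^{2/(1+q)+o(1)}$. Of the roughly $m$ irrelevant features that each bag selects, only a fraction $(m/d)^{\gamma+o(1)}$ is shared. The three terms in the theorems come from the coordinates in $S$, the unshared features, and the shared features. Appendix B gives the proof.

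## 5 Related Work

**Error bounds for $\ell_1$ interpolators.** The closest work is [SDY22], which sharpens [CKLvdG21] and builds on the regression analysis of [WDY22]. The asymptotics of $\nu$ and $\eta$ in Proposition 3 agree with theirs. The new part of that proposition is the coordinatewise description. Kur and Pathak [KP26] refine the logarithmic rate in regression. Polynomial rates under noise have been obtained by changing the norm [DRSY22] and, for $\ell_2$-boosting, by stopping early [SLL26].

**Bagging.** Bagging is due to Breiman [Bre96], and its smoothing of thresholds was studied in [BY02]. Koriyama et al. [KPD+24] give exact risks for subsampled regression estimators and examine the minimum-$\ell_1$-norm limit. They work with $d\asymp n$, where the error does not vanish. Larsen [Lar23] shows that bagging removes logarithmic factors from worst-case realizable bounds, including those for AdaBoost. Averaging over many small disjoint subsamples can accelerate cube-root estimators [BDS19]. Our bags, in contrast, overlap in a constant fraction of their points.

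**Proof techniques.** The instability of false selections under resampling underlies stability selection [MB10]. The sensitivity of Gaussian extremes is a basic example of chaos [Cha14]. Soft-thresholding descriptions of the Lasso in empirical distribution appear in [MM21]. Applying the Kac–Rice formula to convex risk minimization is an idea found in [AMS25], and [KP26] use exact laws of Gaussian polytope facets in place of the CGMT. Proposition 2 is in the spirit of these last two works.

## 6 Future work

**Finer asymptotics.** Our argument leaves a factor $(m/d)^{o(1)}$ undetermined in the overlap term. Identifying it would require a quantitative bound on $h-\zeta$.

**Other bag sizes.** We keep $q$ fixed. Letting it depend on $n$ may improve the rate below the threshold dimension.

## 7 Conclusion

The slow rates of the maximum $\ell_1$-margin classifier come from irrelevant features that are almost entirely replaced when a fixed fraction of the sample changes. Bagging therefore gives a polynomial improvement. In sufficiently high dimension it turns a logarithmically consistent interpolator into one that is minimax optimal for logistic labels.

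## Appendix A. Preliminary technical tools

We use three standard facts.

**Relative deviations** [BBL05, Section 5]. Take $N$ i.i.d. points and a class of sets of VC dimension $V$. With probability at least $1-\delta$, the number of points in every set $H$ of the class differs from $N\mathbb P(H)$ by at most $C(\sqrt{N\mathbb P(H)\ell}+\ell)$, where $\ell=V\log(2N)+\log(2/\delta)$.

**Joint Gaussian tails.** Let $N_1,N_2$ be jointly Gaussian standard variables whose correlation tends to $c\in(-1,1)$. As $T\to\infty$,

$$\mathbb P(N_1>T,\ N_2>T)=\exp\left(-\frac{(1+o(1))T^2}{1+c}\right).\tag{3}$$

**Gebelein's inequality.** For such variables with correlation $c$, and functions $F_1,F_2$ bounded by one in modulus, $|\operatorname{Cov}(F_1(N_1),F_2(N_2))|\le|c|$.

We also need a determinant estimate.

**Lemma 1.** *Let $M$ be a $k\times k$ matrix of rank at most three. Let $\Xi$ be a centered Gaussian matrix with covariance $\Sigma_1\otimes\Sigma_2$, where $\Sigma_1,\Sigma_2\preceq I_k$. Then*

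$$\big(\mathbb E\det(M+\Xi)^4\big)^{1/2}\le C(k+\|M\|_F^2)^4\,k!.$$

*Proof.* In the eigenbases of $\Sigma_1$ and $\Sigma_2$, the entries of $\Xi$ are independent with variances at most one. Add independent centered Gaussians to raise every variance to one. The determinant is affine in each entry, so conditional Jensen shows that its fourth moment can only increase. We may thus assume that $\Xi$ is standard.

Rotate so that only the first three rows of $M$ are nonzero. The modulus of the determinant is at most the product of the first three row lengths and the volume spanned by the other rows, and these factors are independent. Each length has fourth moment at most $C(k+\|M\|_F^2)^2$. The squared volume is a product of independent $\chi_i^2$ variables, $4\le i\le k$, so its second moment is at most $k!\,(k+2)!$. For $k\le3$, use only the row lengths. ∎

## Appendix B. Proof of Theorems 1 and 2

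Condition on bags satisfying Assumption 3. Apply Proposition 3 to every bag, with the common value $\nu^\circ=q^{1/3}\nu_n$ in the noiseless case and $\nu^\circ=\bar\nu$ in the noisy case. Quantities for bag $b$ carry the index $b$, and $\lambda_b^\circ$ is extended by zeros to $\mathbb R^n$. Since $B\le d$, the conclusions hold for all bags at once with probability tending to one.

Define

$$\chi=\frac1{B^2}\sum_{b,b'}|\langle Pw_b,Pw_{b'}\rangle|,\qquad\Omega_\pm=\frac1{B^2}\sum_{b\ne b'}\sum_{j\notin S}(\pm w_{bj}w_{b'j})_+,$$

$$\Lambda=\frac{sL}m+\frac1{BL}+\Omega_+.$$

We first estimate $\Lambda$. We then show that $R(f)\lesssim(m/n)\sqrt\Lambda$, with the reverse inequality for uneven $w^*$.

**Step 1: correlations of the scores.** The variables $(1-\nu^\circ a_i)_+^2$ are i.i.d. with mean of order $m/n$. They lie in $[0,1]$ in the noiseless case and have a fixed sub-exponential law in the noisy case. Since $m\gg L$, Bernstein's inequality and a union bound show that, with probability tending to one, their sums over all $A_b$ and $A_b\cap A_{b'}$ are $1+o(1)$ times their means. Hence

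$$\langle\lambda_b^\circ,\lambda_{b'}^\circ\rangle=q+o(1)\qquad(b\ne b').$$

Given such an $a$, the vectors $(\zeta_{bj})_{b\le B}$, $j\notin S$, are i.i.d. centered Gaussian, with unit variances and correlations $q+o(1)$.

**Step 2: shared features.** We claim that for every fixed $\varepsilon>0$, with probability tending to one,

$$\Omega_+\le(m/d)^{\gamma-\varepsilon},\qquad\Omega_-\le(m/d)^{1/\gamma-\varepsilon},\qquad\Lambda\ge(m/d)^{\gamma+\varepsilon}.\tag{4}$$

By (2) and Proposition 3, there are deterministic $T_\pm\sim\sqrt{2\log(d/m)}$ such that, for all $b$ and $j\notin S$:

- $|w_{bj}|\lesssim\sqrt{L/m}$;
- if $w_{bj}\ne0$, then $\operatorname{sgn}(w_{bj})\zeta_{bj}>T_-$;
- if $\zeta_{bj}>T_+$, then $w_{bj}\ge\tau_b\gtrsim m^{-1/2}$.

By (3), two scores both exceed $T_-$ in modulus with equal signs with probability $(m/d)^{1+\gamma+o(1)}$. For opposite signs the probability is $(m/d)^{1+1/\gamma+o(1)}$. Each of $\Omega_\pm$ is at most $CL/m$ times the corresponding number of features, averaged over pairs of bags. Since $L=(d/m)^{o(1)}$, Markov's inequality applied to these counts proves the first two bounds.

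The third bound is immediate if $B=1$ or $m(m/d)^{\gamma+\varepsilon}\le1$. Otherwise, let

$$Y_j=B^{-2}\sum_{b\ne b'}\mathbf 1\{\zeta_{bj}>T_+,\ \zeta_{b'j}>T_+\}\qquad(j\notin S).$$

Given $a$, these variables are independent and lie in $[0,1]$. Their sum has mean $m(m/d)^{\gamma+o(1)}\to\infty$ and variance at most its mean. Chebyshev's inequality and $\Omega_+\gtrsim m^{-1}\sum_jY_j$ finish the proof of (4).

Since $\gamma<1/\gamma$, taking $\varepsilon$ small in (4) also gives $\Omega_-=o(\Lambda)$.

**Step 3: norms of averages.** Equation (2) gives $\|(Pw_b)_S\|_2^2\lesssim sL/m$, and the diagonal terms of $\chi$ contribute $O(1/(BL))$. Therefore

$$\chi\lesssim\Lambda.\tag{5}$$

Suppose now that $w^*$ is uneven. We claim that for any positive weights $c_b\asymp1$,

$$\Big\|\frac1B\sum_bc_bPw_b\Big\|_2^2\gtrsim\Lambda.\tag{6}$$

Expanding the square, the coordinates outside $S$ contribute at least $c(1/(BL)+\Omega_+)-C\Omega_-$.

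For $j\in S$, (1) and $|\kappa_b|\le\sqrt s$ give

$$|w_{bj}-\nu_bw_j^*|\lesssim\sqrt{L/m}\,(1+\sqrt s\,|w_j^*|)=o(|w_j^*|).$$

As $\nu_b\gtrsim1$, every bag has $(v_b)_S=\operatorname{sgn}(w_S^*)$. Thus $(Pv_b)_S$ is the same vector for all $b$, and its squared norm is $s-\|w^*\|_1^2\ge c_1s$.

On the other hand, $\mathbb E\|(\zeta_b)_S\|_2\le\sqrt s$. Markov's inequality and Proposition 3 give $B^{-1}\sum_b\|(h_b)_S\|_2=o(\sqrt{sL})$ with probability tending to one. By (1), the coordinates in $S$ then contribute at least $csL/m$. This proves (6).

**Step 4: the average.** We have $\langle\bar w,w^*\rangle\asymp n/m\gtrsim1$ and $\|P\bar w\|_2=o(1)$. Hence

$$R(f_{\rm avg})=\frac1\pi\arctan\frac{\|P\bar w\|_2}{\langle\bar w,w^*\rangle}\asymp\frac mn\|P\bar w\|_2.$$

Since $\|P\bar w\|_2^2\le\chi$, both bounds follow from (4)–(6).

**Step 5: the vote.** Fix the training data and put

$$\delta=\frac m{n\sqrt L}\asymp\frac{\eta_b}{\nu_b},\qquad\chi'=\frac1{B^2}\sum_{b,b'}|\langle u_b,u_{b'}\rangle|\asymp L\chi.$$

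By symmetry, it suffices to consider a test point with $z=\langle x,w^*\rangle>0$. Its normalized vote is

$$V_z=\frac1B\sum_b\operatorname{sgn}\big(z\nu_b/\eta_b+\langle u_b,x\rangle\big).$$

Given $z$, we have $\mathbb EV_z\gtrsim\min\{z/\delta,1\}$, and Gebelein's inequality gives $\operatorname{Var}V_z\le\chi'$. Apply Chebyshev's inequality to $V_z$, and Markov's inequality to the fraction of wrong voters:

$$\mathbb P(V_z\le0)\lesssim\min\left\{\frac{\chi'}{\min\{z/\delta,1\}^2},\ e^{-cz^2/\delta^2}\right\}.$$

The integral over $z\le\delta$ is $O(\delta\sqrt{\chi'})$. So is the integral over $z>\delta$, as we see by bounding the minimum by the geometric mean. Thus $R(f_{\rm vote})\lesssim\delta\sqrt{\chi'}\lesssim(m/n)\sqrt\Lambda$.

For the lower bound, let $w^*$ be uneven and $\bar u=B^{-1}\sum_bu_b$. By (5) and (6), $\|\bar u\|_2^2\asymp\chi'\asymp L\Lambda$. The standard Gaussian $N=\langle\bar u,x\rangle/\|\bar u\|_2$ satisfies

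$$\mathbb E[V_0N]=\sqrt{2/\pi}\,\|\bar u\|_2\gtrsim\sqrt{\chi'}.$$

Since $\mathbb EV_0^2\le\chi'$, Hölder's inequality gives, for any $c>0$,

$$\mathbb E[V_0N]\le c\sqrt{\chi'}+3^{1/4}\sqrt{\chi'}\;\mathbb P\big(|V_0|>c\sqrt{\chi'}\big)^{1/4}.$$

By the symmetry of $V_0$, there are constants $c,c'>0$ with $\mathbb P(V_0<-c\sqrt{\chi'})\ge c'$.

Moreover, $V_z-V_0\ge0$ and $\mathbb E(V_z-V_0)\lesssim z/\delta$. Markov's inequality gives $\mathbb P(V_z<0)\ge c'/2$ for $0<z\le c''\delta\sqrt{\chi'}$. Integrating over $z$ yields $R(f_{\rm vote})\gtrsim(m/n)\sqrt\Lambda$. Together with (4), this proves both theorems. ∎

**Proof of Proposition 1.** A point belongs to a bootstrap sample with probability at least $1-1/e$. By Hoeffding's inequality, the probability that some point lies in at most half of the bags is at most $n\exp(-2B(1/2-1/e)^2)=o(1)$. Every bag containing a point classifies it correctly, which proves part 1.

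For part 2, Hoeffding's inequality shows that each point lies in at least $(q-o(1))B$ bags. Let $\bar w^{(i)}=B^{-1}\sum_{b:\,i\notin A_b}Pw_b$. This vector is independent of the row $G_i$, and its norm is at most $\sqrt\chi$. Since $\nu_ba_i\ge0$, with probability tending to one we have, for all $i$,

$$y_i\langle x_i,\bar w\rangle\ge q-o(1)+\langle G_i,\bar w^{(i)}\rangle\ge q-o(1)-2\sqrt{\chi\log n}.$$

By (4) and (5), $\chi L\to0$. Finally, $\|\bar w\|_1\le\max_b\|w_b\|_1\le\|\hat w([n])\|_1$, and the last quantity is the reciprocal of the maximum margin. ∎

## Appendix C. Proof of Proposition 3

Let $\mathsf a$ be a copy of $a_1$ and $\mathsf g$ an independent standard Gaussian. In probabilities involving these two variables, $\nu$ and $\eta$ are held fixed. Put $\bar N(z)=(d-s)\mathbb P(|\mathsf g|>z)$.

**Step 0: a typical event.** Consider the following properties, for a large constant $K$.

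- **(T1)** For every intersection $H$ of at most two half-planes, with $n_H=n\mathbb P((\mathsf a,\mathsf g)\in H)$,
$$\big|\#\{i:(a_i,g_i)\in H\}-n_H\big|\le K(\sqrt{n_HL}+L).$$
- **(T2)** For every $z\ge0$,
$$\big|\#\{j\notin S:|h_j|>z\}-\bar N(z)\big|\le K\Big(\sqrt{\bar N(z)L}+L\Big).$$
- **(T3)** $\|a\|_\infty,\|g\|_\infty,\|h\|_\infty,|\langle g,\lambda^\circ\rangle|\le K\sqrt L$, and $\|a\|_2,\|g\|_2\le K\sqrt n$.

Suppose $(g,h)$ were standard Gaussian and independent of $a$. By Appendix A and Gaussian tail bounds, the properties would then hold with constant $K/4$ outside an event of probability $d^{-C-10}$, once $K$ is large. Here $C$ is the constant of Proposition 2.

Now move $(g,h)$ by at most $d^{-2}$. Each new count lies between old counts for sets of the same type, whose expected counts differ from the given one by at most one. So the properties survive with constant $K$.

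Proposition 2(a), averaged over $a$, therefore gives (T1)–(T3) for the actual $(g,h)$. Together with $\mathcal E$ and the bound in Proposition 2(b), they hold with probability at least $1-d^{-5}$. The rest of the proof is deterministic on this event.

Write $p=(\mathbf 1-\nu a-\eta g)_+$. By (1) and (2),

$$k=\#\{i:p_i>0\},\qquad\rho=\|p\|_2,\qquad\langle a,p\rangle=\rho t\kappa,\tag{7}$$

$$k-s\le\#\{j\notin S:|h_j|>t\}\le k.\tag{8}$$

**Step 1: $k\gtrsim m$.** From (8), (T2) and $k\le n$, we get $\bar N(t)\lesssim n$. Hence $t\gtrsim\sqrt L$.

In the noisy case, $\mathbb P(\nu\mathsf a+\eta\mathsf g<1)\ge\mathbb P(\nu\mathsf a\le0)/2\gtrsim1$, so (T1) gives $k\asymp n$.

In the noiseless case, this probability is at least $1/2$ for $\nu\le0$. For $\nu>0$, restricting to $\mathsf g<-1$ gives

$$\mathbb P(\nu\mathsf a+\eta\mathsf g<1)\gtrsim\min\{1,(1+\eta)/\nu\}.\tag{9}$$

Assumption 2 implies $m=o(n)$ here. Suppose $k\le m$, since otherwise there is nothing to prove. Then (T1) and (9) force $\nu>0$ and $(1+\eta)/\nu\lesssim(k+L)/n$. Consequently,

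$$\sqrt s\,\eta\lesssim\nu\sqrt s\,m/n=\nu\|w^*\|_1\sqrt{sL/m}=o(\nu\|w^*\|_1).$$

It follows that

$$\tfrac12\nu\|w^*\|_1\le\|w\|_1=\|\lambda\|_1\le\sqrt k/t.$$

Since $\nu\gtrsim n/(k+L)$, we obtain $(k+L)^{3/2}\gtrsim n\|w^*\|_1\sqrt L=m^{3/2}$. Thus $k\gtrsim m$.

**Step 2: the irrelevant coordinates.** We now have $k\gg sL^3$. By (8), (T2) and (T3),

$$\bar N(t)\sim k,\qquad t^2\sim2\log(d/k)\asymp L.$$

For any $\delta\in(0,1)$, the error in (T2) is at most $\delta\bar N(z)+O(L/\delta)$. Integrate the count at level $t+z$ against $2z\,dz$ over $0\le z\le K\sqrt L$, and let $\delta\to0$ slowly. Mills' ratio and $L^2=o(k/L)$ give

$$\sum_{j\notin S}(|h_j|-t)_+^2\sim2k/t^2.$$

By (2), the coordinates in $S$ contribute only $O(sL)=o(k/L)$ to $\eta^2/\tau^2$. Hence

$$\eta^2\sim\|w_{S^c}\|_2^2\sim\frac{2\rho^2}{kt^2}.\tag{10}$$

**Step 3: the noisy case.** We first derive a relation that holds in either model whenever $k\asymp n$. By (T3), $\rho\lesssim\sqrt n(1+|\nu|+\eta)$, so (10) gives $\eta\lesssim(1+|\nu|)/\sqrt L$. By (7) and $|\kappa|\le\sqrt s$,

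$$|\langle a,(\mathbf 1-\nu a)_+\rangle|\le\rho t\sqrt s+\eta\|a\|_2\|g\|_2=o\big(n(1+|\nu|)\big).$$

By (T1), the empirical distribution function of the $a_i$ is within $O(\sqrt{L/n})$ of the true one. The function $z\mapsto z(1-\nu z)_+$ has variation $O(L(1+|\nu|))$ on $|z|\le K\sqrt L$, and its expectation outside that interval is $o(1+|\nu|)$. Integration by parts and $L^3=o(n)$ give

$$\psi(\nu)=o(1+|\nu|).\tag{11}$$

In the noisy case, $\psi'\le-c$, so (11) implies $\nu\to\bar\nu$. Then $\eta\to0$ and

$$\|p-(\mathbf 1-\nu^\circ a)_+\|_2\le|\nu-\nu^\circ|\,\|a\|_2+\eta\|g\|_2=o(\sqrt n).$$

A constant fraction of the $a_i$ is negative, so both vectors on the left have norm of order $\sqrt n$. Thus $\rho^2\asymp k\asymp m$ and $\|\hat\lambda-\lambda^\circ\|_2\to0$.

**Step 4: the noiseless case.** First, $\nu\to\infty$. Otherwise $\nu\le\nu_{\max}$ along a subsequence, for a constant $\nu_{\max}$. Then $k\asymp n$, so (11) holds. This contradicts $\psi(z)\gtrsim1+|z|$ on $(-\infty,\nu_{\max}]$.

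Next let $\mathsf p=(1-\nu\mathsf a-\eta\mathsf g)_+$. Since $\mathsf a\ge0$ has a bounded density, (9) gives

$$\mathbb E\,\mathsf p^2\lesssim\min\{(1+\eta)^2,(1+\eta)^3/\nu\}\lesssim(1+\eta)^2\,\mathbb P(\mathsf p>0).$$

Integrating (T1) over the level sets of $\mathsf p$, and using $\|p\|_\infty\le1+K\eta\sqrt L$, we get

$$\rho^2\lesssim n\mathbb E\,\mathsf p^2+L\|p\|_\infty^2\lesssim(1+\eta)^2k.$$

So (10) gives $\eta\lesssim L^{-1/2}$. In particular, the pairs $(\nu a_i,p_i)$, $i\in I$, are uniformly bounded.

Since $\nu\to\infty$ and $\eta\to0$, for fixed $z_1\ge0$ and $z_2\in[0,\infty]$ we have

$$\nu\,\mathbb P(\mathsf p>z_1,\ \nu\mathsf a\le z_2)\to\sqrt{2/\pi}\,\min\{(1-z_1)_+,z_2\}.$$

By (T1) and $k\gg L$, it follows that $k\sim\sqrt{2/\pi}\,n/\nu$. It also follows that the empirical law of $(\nu a_i,p_i)_{i\in I}$ converges to the law of $(U,1-U)$, with $U$ uniform on $[0,1]$. Hence, using (7) for the last relation,

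$$\rho^2\sim k/3,\qquad\nu\langle a,p\rangle\sim k/6,\qquad\kappa^2\sim\frac{k}{12\nu^2t^2}.$$

To identify $\kappa$, note that $v_jw_j^*=|w_j^*|$ when $w_jw_j^*>0$. For the other $j\in S$, we have $\nu|w_j^*|\le|(Pw)_j|$. By (2),

$$0\le\|w^*\|_1-\kappa\le\frac{2\|(Pw)_S\|_1}\nu\lesssim\frac{s\sqrt L}{\nu\sqrt k}\asymp\kappa\,\frac{sL}k=o(\kappa).$$

Therefore $k\sim12\nu^2t^2\|w^*\|_1^2$. Combined with $k\sim\sqrt{2/\pi}\,n/\nu$, this gives $k\asymp m$ and then $\nu\sim\nu_n$.

The same weak convergence gives $\langle p,(\mathbf 1-\nu^\circ a)_+\rangle\sim k/3$, and (T1) gives $\|(\mathbf 1-\nu^\circ a)_+\|_2^2\sim k/3$. Thus again $\rho^2\asymp k\asymp m$ and $\|\hat\lambda-\lambda^\circ\|_2\to0$.

**Step 5: replacing $h$ by the score.** In both cases, $\tau=\rho/k\asymp m^{-1/2}$, and (10) gives $\eta^2\asymp1/L$. It remains to bound $h-\zeta$. The definitions in Section 4.1 give

$$G=gu^\top+\hat\lambda h^\top+W.$$

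Therefore

$$\zeta=\langle\hat\lambda,\lambda^\circ\rangle h+\langle g,\lambda^\circ\rangle u+W^\top\lambda^\circ.$$

The first coefficient tends to one, and $\|h\|_\infty\lesssim\sqrt L$. By (2), $\|u\|_\infty\lesssim L\sqrt{s/m}=o(1)$, so (T3) makes the second term $o(\sqrt L)$ in every coordinate. The same holds for the third term by Proposition 2(b). ∎

## Appendix D. Proof of Proposition 2

In this appendix, $C$ denotes universal constants that may change from line to line.

**Step 1: polynomial bounds.** Let $\mathcal E$ be the event that:

- all $|a_i|$ and all $|a_i-a_{i'}|$, $i\ne i'$, are at least $d^{-13}$;
- the $n$ singular values of $Z$ lie in $[1,d]$;
- $k\ge2$.

The first condition fails with probability $O(d^{-11})$. The second fails with probability at most $e^{-cd}$, because $Z$ has the same singular values as the Gaussian design.

If $k=1$, the optimality conditions say that some $|Z_{ij}|$ is the smallest in its column and the largest in its row. Then either a whole column has moduli at least one, or a whole row has moduli at most one. This has probability at most $d\,(0.32)^n+n\,(0.69)^d$. Hence $\mathbb P(\mathcal E)\ge1-d^{-10}$.

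On $\mathcal E$, the singular value bounds give $1/d\le\|w\|_1=\|\lambda\|_1\le d$. For distinct $i,i'\in I$, the two active constraints give

$$a_{i'}-a_i=\eta\big(a_{i'}(Gu)_i-a_i(Gu)_{i'}\big),$$

so $\eta\ge d^{-15}/2$. Thus

$$\|w\|_2,\ \|r\|_2,\ t^{\pm1},\ \eta^{\pm1}<d^{16}.\tag{12}$$

From now on, fix $a$ satisfying the first condition and $\|a\|_2\le d$. For any other $a$, the event $\mathcal E$ does not occur.

**Step 2: a Kac–Rice bound.** A *cell* is specified by sets $I,J$ of a common size $k\ge2$ and signs $\sigma\in\{\pm1\}^J$. Its points are the tuples $\xi=(w,v,\lambda,r)$ with

$$w_{J^c}=0,\qquad v_J=\sigma,\qquad\lambda_{I^c}=0,\qquad r_I=\mathbf 1,$$

whose remaining $n+d$ coordinates satisfy $\sigma_jw_j>0$, $|v_j|<1$, $\lambda_i>0$ and $r_i>1$. Let $O$ be the open subset of the cell where (12) holds.

A point of the cell is the solution exactly when it is a zero of the affine map

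$$\Psi(\xi)=(Zw-r,\ Z^\top\lambda-v),$$

whose Jacobian has modulus $\det(Z_{IJ})^2$.

For fixed $\xi\in O$, the vector $\Psi(\xi)$ is Gaussian and is degenerate in two directions. Its inner products with $(-\lambda,w)$ and $(0,w^*)$ are the deterministic affine functions

$$f_1(\xi)=\mathbf 1^\top\lambda-\sigma^\top w_J,\qquad f_2(\xi)=\langle a,\lambda\rangle-\langle w^*,v\rangle.$$

These two directions have Gram determinant $\eta^2+t^{-2}$. Fix $i_0\in I$ and $j_0\in J$. The Jacobian of $(f_1,f_2)$ in the coordinates $(\lambda_{i_0},w_{j_0})$ has modulus $|a_{i_0}|\ne0$. Hence the set $\{f_1=f_2=0\}$ is parametrized by the other $n+d-2$ coordinates, which we denote by $\xi'$.

The random part of $\Psi(\xi)$ is $(\eta Gu,\ t^{-1}G^\top\hat\lambda)$. It is made up of the following independent standard Gaussians:

- the $n-1$ components of $Gu$ orthogonal to $\hat\lambda$, scaled by $\eta$;
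- the $d-2$ components of $G^\top\hat\lambda$ orthogonal to $u$ and $w^*$, scaled by $t^{-1}$;
- the shared entry $\omega=\hat\lambda^\top Gu$, scaled by $(\eta^2+t^{-2})^{1/2}$.

Let $F\ge0$ be continuous with compact support in $O\times\mathbb R^{n\times d}$, and let $\varphi_\epsilon$ be the $N(0,\epsilon^2I_{n+d})$ density. When $Z_{IJ}$ is invertible, the zero $\hat\xi$ of $\Psi$ satisfies

$$F(\hat\xi,Z)=\lim_{\epsilon\to0}\int F(\xi,Z)\,\varphi_\epsilon(\Psi(\xi))\det(Z_{IJ})^2\,d\xi.$$

We take the left side to be zero when the block is singular.

Take expectations and apply Fatou's lemma. The kernel factors over the random and the deterministic directions. In the random directions it converges to the Gaussian density at zero times the conditional expectation, uniformly for $\xi$ in compact sets. In the deterministic directions it concentrates on $\{f_1=f_2=0\}$, with weight $(\eta^2+t^{-2})^{1/2}/|a_{i_0}|$. The two factors $(\eta^2+t^{-2})^{1/2}$ cancel, and we obtain

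$$\mathbb E\,F(\hat\xi,Z)\le\frac1{|a_{i_0}|}\int D(\xi)\,\mathbb E\big[F(\xi,Z)\det(Z_{IJ})^2\,\big|\,\Psi(\xi)=0\big]\,d\xi',\tag{13}$$

where

$$D(\xi)=\frac{\eta^{1-n}\,t^{d-2}}{(2\pi)^{(n+d-2)/2}}\exp\Big(-\tfrac12\big(\|Gu\|_2^2+\|G^\top\hat\lambda\|_2^2-\omega^2\big)\Big).$$

Here $Gu=(r-\nu a)/\eta$ and $G^\top\hat\lambda=tPv$ take the values imposed by $\Psi(\xi)=0$. In particular, $\omega,\alpha,\beta,g,h$ are functions of $\xi$. Both sides of (13) are integrals against Radon measures, so (13) extends to all nonnegative Borel $F$.

**Step 3: cancellation of the exponential factors.** Given $\Psi(\xi)=0$, the matrix $Z$ equals $W$ plus a deterministic matrix of rank at most three and norm at most $d^C$. The matrix $W$ is independent of the conditioning and has covariance $(I_n-\hat\lambda\hat\lambda^\top)\otimes(P-uu^\top)$. Lemma 1 gives

$$\mathbb E\big[\det(Z_{IJ})^4\mid\Psi(\xi)=0\big]^{1/2}\le d^C\,k!.\tag{14}$$

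Since $\beta-\alpha=\omega$ and $\alpha\beta=k$, expanding the squares gives

$$\|Gu\|_2^2+\|G^\top\hat\lambda\|_2^2-\omega^2=\|g\|_2^2+\|h\|_2^2-2k.$$

By Stirling's formula, $k!\,e^k\le3\sqrt k\,(\alpha\beta)^k$. With $\varphi$ the standard Gaussian density on $\mathbb R^{n+d}$, we conclude that

$$k!\,D(\xi)\le d^C\,(\alpha\beta)^k\,\eta^{-n}\,t^d\,\varphi(g,h).\tag{15}$$

**Step 4: summing over cells.** Treat $\theta=(\nu,\kappa,\eta,t,\alpha,\beta)$ as a free parameter whose last four entries are positive. Define

$$T_\theta(\xi)=\Big(\frac{r-\nu a}\eta-\beta t\lambda,\ \ t(v-\kappa w^*)+\frac\alpha\eta(w-\nu w^*)\Big).$$

This map is injective on the union of *all* cells. Indeed, $r_i/\eta-\beta t\lambda_i$ determines the complementary pair $(r_i,\lambda_i)$, and $tv_j+\alpha w_j/\eta$ determines $(w_j,v_j)$ when $v_j\in\partial|w_j|$.

On a cell of size $k$, the Jacobian of $T_\theta$ has modulus $(\alpha\beta)^k\eta^{-n}t^d$. Let $Q_\theta(\xi)$ be this number times $\varphi(T_\theta\xi)$. By a change of variables, for every Borel set $\mathcal C$,

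$$\sum_{\text{cells}}\int\mathbf 1\{T_\theta\xi\in\mathcal C\}\,Q_\theta(\xi)\,d\xi\le\mathbb P(\mathbf N\in\mathcal C).\tag{16}$$

At the parameter $\theta(\xi)$ determined by $\xi$, we have $T_{\theta(\xi)}\xi=(g,h)$. The right side of (15) is therefore $d^CQ_{\theta(\xi)}(\xi)$. To use (16), we must freeze $\theta$ and restore the two missing coordinates.

For $\xi\in O$ with $f_1=f_2=0$, all entries of $\theta(\xi)$ are at most $d^C$ in modulus, and the last four are at least $d^{-C}$. Put $\delta=d^{-C'}$, and round $\theta(\xi)$ to a point $\theta'$ of the grid $\delta\mathbb Z^6$. For $z\in[0,\delta]^2$, obtain $\xi_z$ by increasing $\lambda_{i_0}$ by $z_1$ and $|w_{j_0}|$ by $z_2$. This point stays in the cell, and the map $(\xi',z)\mapsto\xi_z$ is injective with unit Jacobian.

In this range, the derivatives of $T$ and $\log Q$ in $\theta$ and $\xi$ are bounded by $d^C$. For a large universal $C'$ we therefore have

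$$\|T_{\theta'}\xi_z-(g,h)\|_2\le d^{-2},\qquad Q_{\theta(\xi)}(\xi)\le2Q_{\theta'}(\xi_z).$$

Average over $z$, sum over the polynomially many grid points, and apply (16) with $\mathcal C$ the closed $d^{-2}$-neighborhood of $\mathcal B$. This gives

$$\sum_{\text{cells}}\frac{k!}{|a_{i_0}|}\int\mathbf 1\{\xi\in O,\ (g,h)\in\mathcal B\}\,D(\xi)\,d\xi'\le d^C\,\mathbb P\big(\operatorname{dist}(\mathbf N,\mathcal B)\le d^{-2}\big).\tag{17}$$

Part (a) follows from (13), (14) and (17).

For part (b), condition on $\Psi(\xi)=0$. Each coordinate of $W^\top\lambda^\circ$ is then a centered Gaussian with variance at most $\|\lambda^\circ-\hat\lambda\|_2^2$. The event

$$\|W^\top\lambda^\circ\|_\infty>K\sqrt L\,\|\lambda^\circ-\hat\lambda\|_2$$

thus has conditional probability at most $2d^{1-K^2/2}$. Use its indicator in (13), apply Cauchy–Schwarz with (14), and then apply (17) with $\mathcal B=\mathbb R^{n+d}$. The resulting bound is $d^C(2d^{1-K^2/2})^{1/2}$, which is at most $d^{-10}$ for a large universal $K$. ∎
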